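\documentclass[10pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Definition}{Definition}
\newtheorem{Property}{Property}
\newtheorem{Theorem}{Theorem}
\newtheorem{Example}{Example}
\newcommand{\Pa}{\mathrm{Pa}}
\newcommand{\Ent}{\mathsf{H}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\CTMI}{\mathrm{CTMI}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}

\title{The Optimal Window Size for Testing Separation in\\ Summary Causal Graphs with Hidden Common Causes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When some time series are hidden, a d-separation in the summary causal graph need not appear as an independence between finite windows. We determine how long the windows must be. We consider stationary, first-order self-causal series with bounded lags and an acyclic summary graph, each of which forgets its own past at rate $\rho$. The task is to tell a pair that is d-separated by $K$ observed series from a pair whose mutual information is at least $\eps$ under every finite observed conditioning set. The pair has a fixed alphabet of at least $24$ letters, the other state spaces are arbitrary, and the number of series is bounded by a fixed $d\ge 2K+3$. In the worst case, the smallest window size whose laws allow any method to solve this task is $K\log(1/\eps)/\log(1/\rho)+O(\log\log(1/\eps))$. The conditional causal temporal mutual information of Assaad, Devijver and Gaussier attains this size, once its conditioning windows are allowed to be that long, through windows staggered along the causal order. A list of $K!$ choices of windows suffices for this test, and no shorter list fixed in advance does. With one feedback loop, every method needs windows of size $\Omega(1/\eps)$ in the worst case.
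\end{abstract}

\section{Introduction}

Causal relations between time series are often reported as a summary causal graph. This graph has one node per series, and an edge $X^p\to X^q$ whenever some instant of $X^p$ directly causes some instant of $X^q$. Its d-separations are statements about whole trajectories, whereas a test run on a stationary record uses finite windows. A constraint-based method for summary graphs therefore has to choose these windows.

Assaad, Devijver and Gaussier \cite{ADG} make this choice through their conditional causal temporal mutual information (CTMI). Each conditioning series receives its own lag and window size, and the conditional mutual information is minimized over these choices. They bound window sizes in terms of the maximal lag $\gamma$ alone. They use the measure in \texttt{PCTMI}, which assumes that no common cause is hidden, and in \texttt{FCITMI}, which does not. No correctness theorem is given for \texttt{FCITMI}.

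We ask how long the windows must be when series are hidden, whether the minimization is needed, and whether another statistic could work with shorter windows. We keep two assumptions of \cite{ADG}: the summary graph is acyclic, and self-causes are of first order. We measure the memory of a series by the rate $\rho<1$ at which it forgets its own past. All results concern population quantities. Our contributions are the following.
\begin{itemize}
\item If $K$ series d-separate a finite-valued pair, windows of size at most $\lambda$ staggered along the causal order leave a mutual information of at most $\rho^{\lambda/K}$ times a polynomial in $\lambda$. No positivity is required. A similar bound holds for real-valued Lipschitz models with additive Gaussian noise (Theorems~\ref{th:upper} and~\ref{th:gauss}).
\item No statistic of the windows improves on this exponent. We construct two models with $2K+3$ series, one with and one without a direct edge of strength $\Omega(\rho^{\lambda/K}/\lambda)$, whose windows of size $\lambda$ have the same joint laws at all lags. The tested series take $24$ values, and the other state spaces grow with $\lambda$. The optimal worst-case window size for strength $\eps$ is thus
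\[
K\,\frac{\log(1/\eps)}{\log(1/\rho)}+O(\log\log(1/\eps))
\]
(Theorems~\ref{th:pair} and~\ref{th:main}). To first order, this is $K$ times the time within which the whole system forgets its initial state up to $\eps$.
\item The minimization in CTMI is needed. It suffices to try $K!$ choices of windows. Any shorter list fixed in advance leaves, in some model, a spurious information that does not decrease with the window sizes. For $K\ge2$, the best window common to all conditioning series has worst-case error of order $1/\lambda$, up to a logarithmic factor (Theorem~\ref{th:list}).
\item Acyclicity is needed. With one feedback loop among six series, every method can require windows of size $\Omega(1/\eps)$ (Theorem~\ref{th:cycle}).
\end{itemize}

Section~\ref{sec:rw} reviews earlier work. Section~\ref{sec:upper} introduces staggered windows and proves the upper bounds. Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:concl} discusses the scope of the results.

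\section{Related Work}\label{sec:rw}

Ferreira and Assaad \cite{FA} proved that d-separation in a summary graph with hidden confounding is sound and complete for independencies between whole series. They assume that the series are recorded from the start of the generating process, and they point this out as a limitation. Theorem~\ref{th:upper} is a finite-window version of their soundness result for acyclic graphs.

Methods that work on window graphs, such as \texttt{tsFCI} \cite{EH} and \texttt{LPCMCI} \cite{GR}, treat all variables before a common window as hidden. Their target then depends on the length of that window. Gerhardus \cite{Ger} characterized the resulting ancestral graphs. These results describe which independencies hold exactly, and do not bound the dependence created by truncation. Methods based on Granger non-causality face a related difficulty, since finitely many lags only approximate the full past \cite{MK}.

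Classical truncation bounds require non-degeneracy. Examples are Baxter's inequality, for spectral densities bounded away from zero \cite{Bax}, and Birch's bound, for functions of Markov chains with positive transitions \cite{Bir}. Without such conditions, a fast-mixing chain can have unbounded memory once one conditions on observations, as in Kaijser's counterexample \cite{Kai} to a conjecture of Blackwell. Our upper bound holds despite this phenomenon. Our lower bounds exploit it, together with additive secret sharing \cite{KGH}.

Using different lags for different series is known as non-uniform embedding \cite{VK}, and is mainly motivated by the cost of estimation in high dimension. Under causal sufficiency, \texttt{PCMCI} \cite{Run} also shifts part of its conditioning set into the past. We are not aware of an earlier result that gives the optimal window size under hidden confounding, or that separates unequal from equal windows by their rates of convergence.

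\section{Conditioning Windows in the Presence of Hidden Series}\label{sec:upper}

We first fix the model and show on an example how truncation creates dependence. We then introduce windows that control it. Logarithms are natural, $\Ent$ is the entropy, and $h$ is the binary entropy function.

\subsection{Model and Conditional Causal Temporal Mutual Information}\label{sec:model}

Let $X^1,\dots,X^d$ be jointly stationary series indexed by $\mathbb Z$, with values in standard Borel spaces. Some of them may be hidden. Their summary graph $\G$ is acyclic apart from self-loops, and the series are numbered in a topological order. We write $\Pa(v)$ for the parents of $v$ other than $v$, and $X^v_{[s,t]}$ for the window $(X^v_s,\dots,X^v_t)$.

Order the variables by time, and by series within an instant. We assume that the law of $X^v_t$ given all earlier variables is a kernel $P_v(\cdot\mid x,z)$, independent of $t$, evaluated at
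\[
x=X^v_{t-1},\qquad z=(X^u_{t-j})_{u\in\Pa(v),\ 0\le j\le\gamma}.
\]
Here $\gamma\ge1$ bounds the lags. We call the entries of $z$ the \emph{inputs} of $X^v_t$.

\begin{Definition}[Forgetting]
Let $0<\rho<1$. The model is \emph{$\rho$-forgetting} if $|P_v(E\mid x,z)-P_v(E\mid x',z)|\le\rho$ for all $v,x,x',z$ and all events $E$.
\end{Definition}

This is Dobrushin's contraction condition \cite{Dob}, imposed on self-causes only. The dependence on other series is unrestricted and may be deterministic.

Let $X^p,X^q$ be observed, and let $\R$ be a set of $K$ other observed series. We study
\begin{equation}\label{eq:ctmi}
\CTMI_\lambda(X^p;X^q\mid X^{\R})=\inf_W\ I\big(X^p_{[-\gamma,0]};X^q_{[-\gamma,0]}\ \big|\ X^p_{-\gamma-1},X^q_{-\gamma-1},W\big),
\end{equation}
where $W$ consists of one window of size at most $\lambda$ for each series of $\R$, at any lags. This is Definition~7 of \cite{ADG} with two changes. The conditioning windows are limited only by the free parameter $\lambda$. The tested windows are fixed at size $\gamma+1$ and lag $0$, whereas \cite{ADG} selects them by a preliminary maximization. Theorems~\ref{th:upper} and~\ref{th:gauss} hold for any tested windows.

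Suppose that no series is hidden, that $p$ and $q$ are not adjacent, and that $q$ is not an ancestor of $p$. Conditioning on $\Pa(q)$ over $[-2\gamma,0]$ then makes the information in \eqref{eq:ctmi} vanish. Hidden series behave differently.

\begin{Example}\label{ex}
Let $H,H',\xi,\xi'$ be independent standard Gaussian white noises, with $H,H'$ hidden, and let
\[
Z^1_t=H_t-H_{t-1},\quad Z^2_t=H'_t-H'_{t-1}+Z^1_{t-1},\quad X^q_t=H_t+\xi_t,\quad X^p_t=H'_t+\xi'_t .
\]
The set $\{Z^1,Z^2\}$ d-separates $X^p$ and $X^q$.
\end{Example}

Condition on $X^p_{-1}$, $X^q_{-1}$ and both $Z^i_{[-n+1,0]}$, with $n\ge2$. Leave $Z^2_{-n+1}$ aside at first. The other values of $Z^1,Z^2$ reveal the increments of $H_{[-n,0]}$ and of $H'_{[-n+1,0]}$. With $X^p_{-1}$ and $X^q_{-1}$, this leaves $H_0$ and $H'_0$ independent, with precisions $n+2$ and $n+1$. The value $Z^2_{-n+1}$ then measures $H_0+H'_0$ with a noise of variance $2$, which adds $1/2$ to each entry of the precision matrix. The conditional covariance of $X^p_0$ and $X^q_0$ is therefore $-1/(2n^2+8n+7)$.

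The spurious dependence decays only polynomially, although the process has finite memory. It disappears if the window of $Z^1$ starts one instant earlier, because the conditioning set then splits into functions of $(H,\xi)$ and functions of $(H',\xi')$. This suggests that the window of a cause should start before the windows of its effects.

\subsection{Staircase Windows}

\begin{Definition}[Staircase]
Let $r_1,\dots,r_K$ be an ordering of $\R$, let $w\ge0$ and $m\ge1$ be integers, and put $s_k=-w-(K+1-k)m$ for $0\le k\le K$. The \emph{staircase} of base $w$ and step $m$ is $W=(X^{r_k}_{[s_k,0]})_{1\le k\le K}$. It is \emph{causal} if no $r_k$ is an ancestor of an $r_j$ with $j<k$.
\end{Definition}

The largest window has size $Km+w+1$. There are $K!$ staircases, and at least one is causal.

In the rest of this section, $\R$ d-separates $p$ and $q$ in $\G$, and $W$ is a causal staircase of base $w$ and step $m$. We let $A$ and $B$ be windows of $X^p$ and $X^q$ inside $[-w,0]$, and $\Pi$ any set of other values of these two series in $[-w,0]$. We write $\mathcal O$ for the set of indices $(v,t)$ of the variables in $A,B,\Pi,W$.

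We compare the model with a \emph{truncated system} $\tilde X$. Fix a point $o_v$ in each state space, and set $\tilde X^v_t=o_v$ for $t<s_0$. For $s_0\le t\le0$, generate $\tilde X^v_t$ with the kernel $P_v$, with one modification: every input $\tilde X^{r_k}_s$ with $s<s_k$ is \emph{masked}, that is, replaced by $o_{r_k}$. Self-causes are not masked.

\begin{Property}\label{pr:ci}
In the truncated system, $\tilde A$ and $\tilde B$ are independent given $(\tilde\Pi,\tilde W)$.
\end{Property}

\begin{proof}
Let $\mathcal A$ consist of $\{p,q\}\cup\R$ and their ancestors. By the moralization criterion \cite{LDLL}, $\R$ separates $p$ from $q$ in the moral graph of $\mathcal A$. Let $Q$ be the component of $p$ in this graph after deletion of $\R$. Let $\mathcal A_p$ consist of $Q$ and the members of $\R$ that have a parent in $Q$. Then $q\notin\mathcal A_p$.

Consider an edge $u\to v$ within $\mathcal A$ with $u\notin\R$. If $u\in Q$, then $v\in\mathcal A_p$. If $u\notin Q$, then neither $v$ nor another parent of $v$ lies in $Q$, since these are neighbors of $u$ in the moral graph; hence $v\notin\mathcal A_p$. So every edge between $\mathcal A_p$ and $\mathcal A\setminus\mathcal A_p$ has its tail in $\R$.

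The variables $\tilde X^v_t$ with $v\in\mathcal A$ and $s_0\le t\le0$ form a finite Bayesian network. A path from $\tilde A$ to $\tilde B$ in this network uses an edge between the two parts. The tail of that edge is an unmasked value of a series of $\R$, so it belongs to $\tilde W$. It is a non-collider on the path, which is therefore blocked.
\end{proof}

This is the graphical form of the fact that public discussion cannot make independent parties conditionally dependent \cite{Mau}. It remains to show that the truncation is hardly visible on $\mathcal O$.

Let $\tau_v$ be the largest $s_k$ such that $r_k\ne v$ is an ancestor of $v$, and let $\tau_v=s_0$ if there is none. Since the staircase is causal, $\tau_{r_k}\le s_{k-1}$. Also $\tau_p,\tau_q\le s_K$. Hence
\begin{equation}\label{eq:gap}
t-\tau_v\ge m\qquad\text{for all }(v,t)\in\mathcal O .
\end{equation}

\begin{Property}\label{pr:rec}
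Let $M,\Lambda\ge0$, let $\rho<\theta<1$, and put $\kappa=\Lambda(\gamma+1)\theta^{1-\gamma}/(\theta-\rho)$. Suppose that nonnegative numbers $e^v_t$ satisfy $e^v_t\le M$ for $t<s_0$, and
\begin{equation}\label{eq:rec}
e^v_t\le b^v_t:=\rho\, e^v_{t-1}+\Lambda\sum_{u\in\Pa(v)}\sum_{j=0}^{\gamma}\bar e^{\,u}_{t-j}\qquad(s_0\le t\le0),
\end{equation}
where $\bar e^{\,u}_s=M$ for a masked input and $\bar e^{\,u}_s=e^u_s$ otherwise. Then $b^v_t\le M(1+\kappa)^{d-1}\theta^{t-\tau_v}$.
\end{Property}

\begin{proof}
Put $c_v=M(1+\kappa)^{v-1}$, so that $c_v=M+\kappa\sum_{u<v}c_u$. The inequality $e^v_t\le c_v\theta^{t-\tau_v}$ holds for $t<s_0$, because $s_0\le\tau_v$. We prove it for $b^v_t$, and hence for $e^v_t$, by induction along the order of the variables.

Let $u\in\Pa(v)$. Then $\tau_u\le\tau_v$, so an unmasked input satisfies $\bar e^{\,u}_s\le c_u\theta^{s-\tau_u}\le c_u\theta^{s-\tau_v}$. A masked input has $s<\tau_v$, so it also satisfies $\bar e^{\,u}_s=M\le c_u\theta^{s-\tau_v}$. Since $\Lambda(\gamma+1)\theta^{-\gamma}=(1-\rho/\theta)\kappa$, we obtain
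\[
b^v_t\le\theta^{t-\tau_v}\Big(\frac\rho\theta\,c_v+\Big(1-\frac\rho\theta\Big)\kappa\sum_{u<v}c_u\Big)\le c_v\theta^{t-\tau_v}.\qedhere
\]
\end{proof}

\begin{Theorem}\label{th:upper}
Consider a $\rho$-forgetting model of Section~\ref{sec:model} in which $\R$ d-separates $p$ and $q$. Let $W$ be a causal staircase of step $m$, let $A,B,\Pi$ be as above, and suppose that $A$ takes at most $n_A$ values. For $\rho<\theta<1$, put
\[
\eta=\frac{K+2}{1-\theta}\Big(1+\frac{(\gamma+1)\theta^{1-\gamma}}{\theta-\rho}\Big)^{d-1}\theta^m .
\]
If $\eta\le1/2$, then $I(A;B\mid\Pi,W)\le\eta\log n_A+2h(\eta)$. In particular,
\begin{equation}\label{eq:rate}
I(A;B\mid\Pi,W)=O(m^d\rho^m),
\end{equation}
with a constant that depends only on $d,\gamma,\rho,n_A$.
\end{Theorem}

\begin{proof}
Draw the variables of $X$ before $s_0$ from their law. Then generate $X$ and $\tilde X$ together, one variable at a time, using at each step a maximal coupling of the two conditional laws. Each system has its correct law.

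Let $e^v_t=\Pr(X^v_t\ne\tilde X^v_t)$. When all inputs agree, the step never fails if the two previous values agree, and it fails with probability at most $\rho$ if they differ. A union bound over the inputs gives \eqref{eq:rec} with $M=\Lambda=1$. Let $E$ be the indicator that the two systems agree on $\mathcal O$. By Property~\ref{pr:rec} and \eqref{eq:gap}, summing a geometric series for each of the $K+2$ series gives $\Pr(E=0)\le\eta$.

Write $C=(\Pi,W)$. The triples $(A,B,C)$ and $(\tilde A,\tilde B,\tilde C)$ coincide on $\{E=1\}$. Therefore
\begin{align*}
I(A;B\mid C)&\le\Ent(E)+I(A;B\mid C,E)\\
&\le\Ent(E)+\eta\log n_A+\Pr(E=1)\,I(\tilde A;\tilde B\mid\tilde C,E=1).
\end{align*}
The last term is at most $I(\tilde A;\tilde B\mid\tilde C,E)\le I(\tilde A;\tilde B\mid\tilde C)+\Ent(E)$, which equals $\Ent(E)$ by Property~\ref{pr:ci}. As $\Ent(E)\le h(\eta)$, the first claim follows.

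For large $m$, take $\theta=\rho(1+1/m)\le(1+\rho)/2$. Then $\theta-\rho=\rho/m$ and $\theta^m\le e\rho^m$. Hence $\eta=O(m^{d-1}\rho^m)$, which gives \eqref{eq:rate}.
\end{proof}

The bound does not involve the state spaces of the other series. If $X^p$ is continuous, the same proof applies to any finite quantization of $A$.

\subsection{Extension to Real-Valued Series with Additive Noise}

The next result needs no quantization. It covers mechanisms of the form used in the simulations of \cite{ADG}, when the autoregressive coefficients have modulus below one.

\begin{Theorem}\label{th:gauss}
Consider a real-valued model of Section~\ref{sec:model} with $X^v_t=f_v(x,z)+\sigma_v\xi^v_t$, where $\xi^v_t$ is standard Gaussian and independent of the earlier variables. Suppose that $\sigma_v\ge\sigma>0$, that $\|X^v_t\|_{L^2}\le M$, and that
\[
|f_v(x,z)-f_v(x',z')|\le\rho|x-x'|+\Lambda\|z-z'\|_1 .
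\]
If $\R$ d-separates $p$ and $q$ and $W$ is a causal staircase of step $m$, then, with $\theta$ and $\kappa$ as in Property~\ref{pr:rec},
\[
I(A;B\mid\Pi,W)\le\frac{(K+2)M^2(1+\kappa)^{2d-2}}{2\sigma^2(1-\theta^2)}\,\theta^{2m}.
\]
\end{Theorem}

\begin{proof}
Take $o_v=0$. Define $\hat X$ by $\hat X^v_t=0$ for $t<s_0$, by $\hat X^v_t=X^v_t$ on $\mathcal O$, and by $\hat X^v_t=\hat f^v_t+\sigma_v\xi^v_t$ elsewhere. Here $\hat f^v_t$ is $f_v$ evaluated on $\hat X$ with masked inputs, and $f^v_t$ denotes $f_v$ evaluated on $X$. Thus $\hat X$ solves the equations of the truncated system with noise $\xi+\Delta$, where $\Delta^v_t=(f^v_t-\hat f^v_t)/\sigma_v$ on $\mathcal O$ and $\Delta^v_t=0$ elsewhere.

Put $e^v_t=\|X^v_t-\hat X^v_t\|_{L^2}$. The Lipschitz condition gives $e^v_t\le\|f^v_t-\hat f^v_t\|_{L^2}\le b^v_t$, so Property~\ref{pr:rec} applies.

We now use the standard entropy bound for an adapted Gaussian shift (see \cite{Leh}). Given the earlier variables, $\xi^v_t+\Delta^v_t$ has law $\mathcal N(\Delta^v_t,1)$. By the chain rule and the convexity of relative entropy, the law of $\xi+\Delta$ has relative entropy at most $\frac12\sum\mathbb E(\Delta^v_t)^2$ with respect to that of $\xi$. Let $P$ and $\tilde P$ be the laws of $X$ and $\tilde X$ on $\mathcal O$. Data processing gives
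\[
\KL(P\,\|\,\tilde P)\le\frac1{2\sigma^2}\sum_{(v,t)\in\mathcal O}(b^v_t)^2 .
\]
By Property~\ref{pr:rec} and \eqref{eq:gap}, this is at most the stated bound. Finally, with $C=(\Pi,W)$, Property~\ref{pr:ci} yields
\[
\KL(P\|\tilde P)=I(A;B\mid C)+\KL(P_C\|\tilde P_C)+\mathbb E\,\KL(P_{A|C}\|\tilde P_{A|C})+\mathbb E\,\KL(P_{B|C}\|\tilde P_{B|C}),
\]
and the last three terms are nonnegative.
\end{proof}

\section{Limits of Causal Discovery Based on Windows}\label{sec:lower}

All our lower bounds come from one construction. In it, the conditioning variables reveal the product of two signs, held by $X^p_0$ and $X^q_0$, without revealing either sign.

\subsection{The Relay Construction}\label{sec:relay}

For $K\ge1$, the graph $\G_K$ has observed series $X^p,X^q,Z^1,\dots,Z^K$ and hidden series $H^1,\dots,H^{K+1}$. It contains the chain
\[
H^1\to Z^1\to H^2\to Z^2\to\cdots\to Z^K\to H^{K+1},
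\]
the edges $H^i\to X^q$ for odd $i$ and $H^i\to X^p$ for even $i$, the edges $Z^1\to X^p$ and $Z^1\to X^q$, and all self-loops. The graph $\G_K^+$ has in addition the edge $X^p\to X^q$.

Let $\R=\{Z^1,\dots,Z^K\}$. Put $X^q$ and the series of odd index on one side, and the remaining series on the other. Every edge of $\G_K$ between the sides has its tail in $\R$, so $\R$ d-separates $X^p$ and $X^q$. It is the only observed set that does so, because each $H^i\to Z^i\to H^{i+1}$ extends to a collider-free path between them on which $Z^i$ is the only observed interior node.

Each series will be a vector of coordinates. A \emph{sign} is a uniform variable on $\{-1,1\}$, and a variable is \emph{fresh} if it is drawn at each instant independently of all other draws. Every series has its own fresh Bernoulli$(\rho)$ noise $\zeta_t$.

\begin{Definition}[Relay]\label{def:relay}
Let $1\le i\le K$ and $0\le n\le L$, with $n=0$ if $i=K$. The \emph{relay} $(i,L,n)$ consists of the following coordinates.
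\begin{enumerate}
\item In $H^i_t$: fresh signs $U^0_t,\dots,U^L_t$.
\item In $Z^i_t$: the \emph{shares} $U^j_tU^{j+1}_{t-1}$ for $0\le j<L$, and the \emph{key} $U^L_t$.
\item In $H^{i+1}_t$: a copy $V^L_t$ of the key, read from $Z^i_t$; the values $V^j_t=\zeta_tV^{j+1}_{t-1}$ for $n\le j<L$, where $\zeta$ is the noise of $H^{i+1}$; and fresh signs $V^j_t$ for $0\le j<n$.
\item In $Z^{i+1}_t$: the shares $V^j_tV^{j+1}_{t-1}$ for $0\le j<n$.
\end{enumerate}
Its \emph{output} is $U^0_t$ for the tested series that is a child of $H^i$, and $V^0_t$ for the other one.
\end{Definition}

The key is thus stored in $H^{i+1}$ for $L-n$ steps, which it survives with probability $\rho^{L-n}$. All other links through time are made by shares and use no self-cause.

We also need a component $\star$ of length $\lambda$. It consists of items 1 and 2 with $i=1$ and $L=\lambda$. Its output for $X^p$ is a fresh sign $\omega_t$. Its output for $X^q$ is $U^0_t$ in a model $P_0$, and $\omega_tU^0_t$ in a model $P_1$. This is the only difference between the two models.

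Given a family $\mathcal F$ of $N$ components, each with its own signs, we complete the models as follows.
\begin{itemize}
\item $Z^1_t$ contains a fresh sign $S_t$ and a fresh \emph{selector} $J_t$, uniform on $\mathcal F$.
\item Each of $X^p_t$ and $X^q_t$ contains $S_t$ and its output of the component $J_t$. In $P_1$, when $J_t=\star$, the series $X^q$ reads $\omega_t$ from $X^p_t$.
\item Every series has two \emph{auxiliary} binary coordinates. The first ones form, at each instant, an independent copy of a binary Bayesian network faithful to $\G_K$ without its loops; every DAG admits such a network \cite{Meek}. The second keeps its previous value if $\zeta_t=1$, and is a fresh sign otherwise.
\end{itemize}

These models are stationary and have lags at most $1$. They are $\rho$-forgetting, because a series does not read its own past when $\zeta_t=0$. The tested series take at most $2\cdot3\cdot2\cdot2=24$ values. The auxiliary coordinates make every edge and self-loop of $\G_K$ present. So $P_0$ has summary graph $\G_K$, and $P_1$ has summary graph $\G_K^+$ when $\star\in\mathcal F$.

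Let $C$ be a finite set of observed variables other than $X^p_0$ and $X^q_0$. Its \emph{run length} $\ell_i$ is the smallest $j\ge0$ such that $Z^i_{-j}\notin C$. We put $\ell_{K+1}=0$.

\begin{Property}\label{pr:relay}
Write $I_C=I(X^p_0;X^q_0\mid C)$.
\begin{enumerate}
\item[(a)] In both models, if $\ell_1=0$, then $I_C\ge\log2$.
\item[(b)] In both models, if $\ell_1\ge1$ and $\mathcal F$ contains a relay $(i,L,n)$ with $\ell_i=L$ and $\ell_{i+1}\ge n$, then $I_C\ge\rho^{L-n}(\log2)/N$.
\item[(c)] In $P_1$, if $\star\in\mathcal F$ and $\ell_1>\lambda$, then $I_C\ge(\log2)/N$.
\end{enumerate}
\end{Property}

\begin{proof}
In each case we give an event $F$ and coordinates $\alpha$ of $X^p_0$ and $\beta$ of $X^q_0$ such that:
\begin{enumerate}
\item[(i)] $F$ is determined by $C$ together with one of $X^p_0,X^q_0$;
\item[(ii)] on $F$, we have $\alpha,\beta\in\{-1,1\}$, and $\alpha\beta$ is a function of $C$;
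\item[(iii)] reversing certain fresh signs leaves $C$ and $F$ unchanged, and reverses $\alpha$ on $F$.
\end{enumerate}
Using these three facts in turn,
\[
I_C\ge I(X^p_0;X^q_0\mid C,\mathbf 1_F)\ge\Pr(F)\,I(\alpha;\beta\mid C,F)=\Pr(F)\,\Ent(\alpha\mid C,F)=\Pr(F)\log2 .
\]

(a) Take the sure event and $\alpha=\beta=S_0$. Reverse $S_0$, which occurs only in $Z^1_0$, $X^p_0$ and $X^q_0$.

(b) Let $\alpha,\beta$ be the output coordinates. We have $V^n_{-n}=U^L_{-L}\prod_{n\le j<L}\zeta_{-j}$. Let $F$ be the event that $J_0$ is the given relay and $V^n_{-n}\ne0$, so that $\Pr(F)=\rho^{L-n}/N$.

The selector $J_0$ is in $C$ since $\ell_1\ge1$. If $n\ge1$, the share $V^{n-1}_{-n+1}V^n_{-n}$ is in $C$ and shows whether $V^n_{-n}\ne0$. If $n=0$, the output $V^0_0$ shows it. This proves (i). On $F$ we have $V^n_{-n}=U^L_{-L}$, and telescoping gives
\[
\alpha\beta=U^0_0V^0_0=\prod_{0\le j<L}U^j_{-j}U^{j+1}_{-j-1}\ \prod_{0\le j<n}V^j_{-j}V^{j+1}_{-j-1}.
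\]
These shares lie in $Z^i_{-j}$ with $j<L=\ell_i$, and in $Z^{i+1}_{-j}$ with $j<n\le\ell_{i+1}$. This proves (ii).

For (iii), reverse $U^j_{-j}$ for $0\le j\le L$ and $V^j_{-j}$ for $0\le j<n$. This multiplies by $-1$ exactly those $U^j_t$ and $V^j_t$ of the relay for which $t+j=0$. The two factors of any share have the same value of $t+j$, so no share changes. The only observed variables that can change are $X^p_0$, $X^q_0$ and $Z^i_{-L}$, which contains the key $U^L_{-L}$. None of them is in $C$, and $F$ is unchanged.

(c) Take $F=\{J_0=\star\}$ and the output coordinates. On $F$ we have $\alpha\beta=U^0_0$. This is the product of $\lambda$ shares and one key, which lie in $Z^1_{[-\lambda,0]}\subseteq C$. Reverse $\omega_0$.
\end{proof}

A lower bound on $I_C$ also holds for any tested windows that contain the instant $0$. The set $C$ may include any number of past values of $X^p$ and $X^q$.

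\subsection{The Optimal Window Size}

We measure the strength of an adjacency in the spirit of strong faithfulness \cite{ZS}.

\begin{Definition}[Linked series]
$X^p$ and $X^q$ are \emph{$\eps$-linked} if there are instants $s,t$ with $|s-t|\le\gamma$ such that $I(X^p_s;X^q_t\mid C)\ge\eps$ for every finite set $C$ of other observed variables.
\end{Definition}

\begin{Definition}[Window laws]
The \emph{$\lambda$-window laws} of a model are the joint laws of all families made of one window of size at most $\lambda$ per observed series, at arbitrary lags.
\end{Definition}

We call a model \emph{faithful on the observed series} if every conditional independence between whole trajectories of observed series is a d-separation in its summary graph.

\begin{Theorem}\label{th:pair}
Let $K,\lambda\ge1$ and $0<\rho<1$. There are two $\rho$-forgetting finite-state models $P_0$ and $P_1$, with $2K+3$ series, lags at most $1$ and tested series with at most $24$ values, such that:
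\begin{enumerate}
\item their summary graphs are $\G_K$ and $\G_K^+$, and both are faithful on the observed series;
\item they have the same $\lambda$-window laws;
\item in $P_1$, the series $X^p$ and $X^q$ are $\eps_\lambda$-linked, where $\eps_\lambda=\dfrac{\rho^{\lambda/K}\log2}{K(\lambda+1)+1}$.
\end{enumerate}
\end{Theorem}

\begin{proof}
Put $g=\lfloor\lambda/K\rfloor$. Let $\mathcal F$ consist of $\star$ and the relays $(i,L,\max(L-g,0))$ with $1\le i\le K$ and $0\le L\le\lambda$, restricted to $L\le g$ when $i=K$. Then $N\le K(\lambda+1)+1$.

We start with item 3. If $\ell_1=0$ or $\ell_1>\lambda$, apply Property~\ref{pr:relay}(a) or (c). Otherwise the $K$ integers $\ell_i-\ell_{i+1}$ sum to $\ell_1\le\lambda$, so one of them is at most $g$. Take the first such $i$, and put $L=\ell_i$ and $n=\max(L-g,0)$. The earlier differences are positive, so $L\le\lambda$. Moreover $\ell_{i+1}\ge n$, and $L\le g$ if $i=K$. Property~\ref{pr:relay}(b) applies with $L-n\le g\le\lambda/K$.

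For item 2, take any set of observed variables that does not contain $\lambda+1$ consecutive values of $Z^1$. For each $t$, the signs $U^j_{t-j}$, $0\le j\le\lambda$, of the component $\star$ correspond bijectively to $\lambda$ shares and one key. These lie in $Z^1_t,\dots,Z^1_{t-\lambda}$, one in each, and their product is $U^0_t$. So all shares and keys of $\star$ are independent signs, independent of the other noises, and we may use them in place of the signs $U$ of $\star$. For each $t$, choose one of these $\lambda+1$ signs that lies outside our set, and multiply it by $\omega_t$. This map preserves the joint law of the noises and replaces $U^0_t$ by $\omega_tU^0_t$. It therefore turns the variables of our set under $P_0$ into those under $P_1$.

For item 1, only faithfulness remains. The first auxiliary coordinates at time $0$ are independent of all other coordinates. They thus inherit any conditional independence between whole series, which must then be a d-separation in $\G_K$. This settles $P_0$.

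For $P_1$, we determine the d-separations between observed series that are lost in $\G_K^+$. In $\G_K$, each $Z^i$ is joined to each tested series by a collider-free path that points into that series and has a hidden interior. So $Z^i$ is never separated from a tested series, and a set separating $Z^i$ from $Z^j$ cannot contain $X^q$. Such a set still separates them in $\G_K^+$, where $X^q$ is a sink. The only separation lost is that of $X^p$ and $X^q$ by $\R$. In $P_1$ these two series are dependent given the whole of $\R$, because on $\{J_0=\star\}$ they contain $\omega_0$ and $\omega_0U^0_0$, and $\R$ determines $U^0_0$ and is independent of $\omega_0$.
\end{proof}

Now fix $K,d,\gamma,\rho$ and an integer $a$. Consider all $\rho$-forgetting models of Section~\ref{sec:model} with at most $d$ series and lags at most $\gamma$, in which $|\R|=K$ and $X^p,X^q$ take at most $a$ values. The other state spaces are arbitrary. Let $\lambda^*(\eps)$ be the smallest $\lambda$ for which no model where $\R$ d-separates the pair has the same $\lambda$-window laws as a model where the pair is $\eps$-linked. Below $\lambda^*(\eps)$, every method that relies only on these laws fails on some model, even with infinite data.

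\begin{Theorem}\label{th:main}
For fixed $K\ge1$, $d\ge2K+3$, $\gamma\ge1$, $0<\rho<1$ and $a\ge24$,
\[
\lambda^*(\eps)=K\,\frac{\log(1/\eps)}{\log(1/\rho)}+O(\log\log(1/\eps))\qquad(\eps\to0).
\]
For some $\lambda$ of this form, the test $\CTMI_\lambda(X^p;X^q\mid X^{\R})<\eps$ distinguishes the two cases. The infimum in \eqref{eq:ctmi} may be restricted to $K!$ staircases.
\end{Theorem}

\begin{proof}
Put $T=\log(1/\eps)/\log(1/\rho)$, and let $c$ be a large constant. For $\lambda=\lfloor KT-c\log T\rfloor$ and small $\eps$, we have $\eps_\lambda\ge\eps$. Theorem~\ref{th:pair} gives $\lambda^*(\eps)>\lambda$.

Conversely, take $m=\lceil T+c\log T\rceil$, $w=\gamma+1$ and $\lambda=Km+\gamma+2$. The statistic \eqref{eq:ctmi} is determined by the $\lambda$-window laws. If $\R$ d-separates the pair, a causal staircase gives a value below $\eps$, by \eqref{eq:rate} with $n_A=a^{\gamma+1}$. If the pair is $\eps$-linked, stationarity lets us take $s,t\in[-\gamma,0]$, so every choice of $W$ gives a value of at least $\eps$.
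\end{proof}

The coupling of Theorem~\ref{th:upper} with $\R=\emptyset$ shows that the whole system forgets its initial state, up to $\eps$ in total variation, within $(1+o(1))T$ steps. The factor $K$ is thus caused by the conditioning. In particular, no window size that depends only on $\gamma$ and the number of series suffices for all $\eps$.

Theorem~\ref{th:main} also gives a guarantee for discovery. Suppose that all observed series are finite-valued, and that every pair that no observed set d-separates is $\eps$-linked. Trying all observed sets $\R$ with the staircase test then recovers the skeleton of the summary ancestral graph. If in addition the staircase minimum is at least $\eps$ for every d-connected triple, the test is a d-separation oracle, and FCI returns the partial ancestral graph \cite{Zha}.

\subsection{Complexity of the Search over Windows}

We now show that the minimization in CTMI cannot be replaced by a shorter fixed list of conditioning sets, or by a window common to all series.

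\begin{Theorem}\label{th:list}
Let $K\ge2$ and $0<\rho<1$. In (a) and (b), the model is $\rho$-forgetting, has summary graph $\G_K$ up to a relabeling of $\R$, has lags at most $1$, and has tested series with at most $24$ values.
\begin{enumerate}
\item[(a)] Let $C_1,\dots,C_\nu$, with $1\le\nu<K!$, be finite sets of observed variables other than $X^p_0,X^q_0$, of any sizes. There is a model in which $I(X^p_0;X^q_0\mid C_j)\ge(\log2)/\nu$ for all $j$.
\item[(b)] For every $\lambda\ge1$, there is a model in which $I(X^p_0;X^q_0\mid C)\ge(\log2)/\lambda$ whenever the values of $\R$ in $C$ form one window of size at most $\lambda$, common to all series of $\R$.
\item[(c)] Under the assumptions of Theorem~\ref{th:upper},
\[
\min_{w\le n<\lambda}I\big(A;B\mid\Pi,X^{\R}_{[-n,0]}\big)=O\Big(\frac{\log\lambda}{\lambda}\Big),
\]
with a constant that depends only on $d,\gamma,\rho,n_A,w$.
\end{enumerate}
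\end{Theorem}

\begin{proof}
(a) The run lengths of a set $C_j$ are strictly decreasing along at most one ordering of $\R$. Since $\nu<K!$, there is an ordering along which they are strictly decreasing for no $j$. Label the series $Z^1,\dots,Z^K$ in this order. For each $j$ there is an $i<K$ with $\ell_i\le\ell_{i+1}$, and we put the relay $(i,\ell_i,\ell_i)$ in $\mathcal F$. Then $N\le\nu$, and Property~\ref{pr:relay}(a) or (b) applies to each $C_j$.

(b) Here $\ell_1=\ell_2\le\lambda$. Take $\mathcal F=\{(1,L,L):1\le L\le\lambda\}$ and apply Property~\ref{pr:relay}(a) or (b).

(c) We telescope entropies, as in \cite{SKLV}. Write $W_n=X^{\R}_{[-n,0]}$, and let $W$ be a causal staircase of base $n\ge w$ and step $m$. Then $W_n\subseteq W\subseteq W_{n+Km}$. The chain rule and \eqref{eq:rate} give
\begin{align*}
I(A;B\mid\Pi,W_n)&\le I(A;W\mid\Pi,W_n)+I(A;B\mid\Pi,W)\\
&\le\Ent(A\mid\Pi,W_n)-\Ent(A\mid\Pi,W_{n+Km})+O(m^d\rho^m).
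\end{align*}
Average over $n=w+jKm$ for $0\le j<\lfloor(\lambda-w)/(Km)\rfloor$. The entropy differences sum to at most $\log n_A$. Taking $m=\lceil2\log\lambda/\log(1/\rho)\rceil$ proves the claim.
\end{proof}

By Theorem~\ref{th:upper} and part (a), $K!$ is exactly the smallest length of a fixed list of conditioning sets that can make the spurious information arbitrarily small, uniformly over the models.

\subsection{Extension to Cyclic Summary Graphs}

If two conditioning series cause each other, neither window can start before the other, and no causal staircase exists. This obstacle affects every method.

\begin{Theorem}\label{th:cycle}
For every $\lambda\ge1$, there are two stationary finite-state models with six series, two of them hidden, and with the same $\lambda$-window laws, such that:
\begin{enumerate}
\item lags are at most $1$, there is no self-cause, the only cycle is $Z^1\rightleftarrows Z^2$, and every variable is a function of the independent noises at its own and the previous instant;
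\item in the first model, $\{Z^1,Z^2\}$ d-separates $X^p$ and $X^q$, which are independent given these two whole series;
\item in the second model, $X^p\to X^q$, and the pair is $(\log2)/(2\lambda+1)$-linked.
\end{enumerate}
The tested series take four values. Hence, when such a cycle is allowed, distinguishing separated from $\eps$-linked pairs requires windows of size $\Omega(1/\eps)$.
\end{Theorem}

\begin{proof}
Take the edges $H^1\to Z^1$, $H^2\to Z^2$, $H^1\to X^q$, $H^2\to X^p$ and $Z^1\rightleftarrows Z^2$, and let both tested series read $Z^1$ and $Z^2$. Every edge between $\{X^q,H^1,Z^1\}$ and its complement has its tail in $\{Z^1,Z^2\}$, which gives the d-separation.

Use the construction of Section~\ref{sec:relay} without auxiliary coordinates, with relays $(i,L,L)$ for $i\in\{1,2\}$, where $i+1$ now denotes the other index. Such a relay uses no $\zeta$. We no longer copy its key into $H^{i+1}$. The series that needs $V^L=U^L$ reads it directly from $Z^i$: this is $Z^{i+1}$ at lag $1$ if $L\ge1$, and a tested series at lag $0$ if $L=0$. The formulas for the shares, keys and outputs are unchanged. So the proofs of Property~\ref{pr:relay} and of item~2 of Theorem~\ref{th:pair} still apply, and item~1 above holds.

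Let $\mathcal F$ consist of $\star$, the relays $(1,L,L)$ for $1\le L\le\lambda$, and the relays $(2,L,L)$ for $0\le L<\lambda$. Then $N=2\lambda+1$. If $\ell_1=0$ or $\ell_1>\lambda$, use Property~\ref{pr:relay}(a) or (c). Otherwise use (b), with $(1,\ell_1,\ell_1)$ if $\ell_2\ge\ell_1$, and with $(2,\ell_2,\ell_2)$ if $\ell_2<\ell_1$. This proves item~3.

Finally, in $P_0$ every output for $X^q$ is a product of shares and a key. Thus $X^q$ is a function of the trajectories of $Z^1$ and $Z^2$, which completes item~2.
\end{proof}

\section{Discussion and Conclusions}\label{sec:concl}

For acyclic $\rho$-forgetting systems with hidden series and a finite-valued tested pair, we determined the worst-case window size needed to test a separation, up to an additive $O(\log\log(1/\eps))$. The results support the choice made in \cite{ADG} of minimizing over one window per conditioning series: it is optimal to first order among all statistics of the windows, whereas a common window must be exponentially longer. They also show that, with hidden series, the window size cannot be set from the maximal lag, and that acyclicity cannot be dropped.

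The results have several limits. They concern population laws, and we do not address the cost of estimating mutual information on long windows. The lower bounds use state spaces for the conditioning and hidden series that grow with the windows. Some growth is unavoidable in Theorem~\ref{th:pair}, since the law of a hidden Markov chain with a bounded number of states is determined by blocks of bounded length \cite{Gil}. The faithfulness in that theorem refers to the summary graph, and not to the full-time graph. We have no matching lower bound for Theorem~\ref{th:gauss} and no matching upper bound for Theorem~\ref{th:cycle}, and a logarithmic factor remains between parts (b) and (c) of Theorem~\ref{th:list}. Lastly, the bound $K!$ concerns fixed lists; a method that first learns the causal order from other tests may need fewer evaluations.

\begin{thebibliography}{99}\small
\bibitem{ADG} C.~K. Assaad, E.~Devijver, E.~Gaussier. Entropy-based discovery of summary causal graphs in time series. \emph{Entropy} 24(8), 2022. arXiv:2105.10381.
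\bibitem{Bax} G.~Baxter. An asymptotic result for the finite predictor. \emph{Math. Scand.} 10, 1962.
\bibitem{Bir} J.~J. Birch. Approximations for the entropy for functions of Markov chains. \emph{Ann. Math. Statist.} 33, 1962.
\bibitem{Dob} R.~L. Dobrushin. Central limit theorem for nonstationary Markov chains I. \emph{Theory Probab. Appl.} 1, 1956.
\bibitem{EH} D.~Entner, P.~O. Hoyer. On causal discovery from time series data using FCI. \emph{PGM}, 2010.
\bibitem{FA} S.~Ferreira, C.~K. Assaad. Identifying macro conditional independencies and macro total effects in summary causal graphs with latent confounding. \emph{AAAI}, 2025. arXiv:2407.07934.
\bibitem{Ger} A.~Gerhardus. Characterization of causal ancestral graphs for time series with latent confounders. \emph{Ann. Statist.} 52, 2024. arXiv:2112.08417.
\bibitem{GR} A.~Gerhardus, J.~Runge. High-recall causal discovery for autocorrelated time series with latent confounders. \emph{NeurIPS}, 2020. arXiv:2007.01884.
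\bibitem{Gil} E.~J. Gilbert. On the identifiability problem for functions of finite Markov chains. \emph{Ann. Math. Statist.} 30, 1959.
\bibitem{Kai} T.~Kaijser. A limit theorem for partially observed Markov chains. \emph{Ann. Probab.} 3, 1975.
\bibitem{KGH} E.~D. Karnin, J.~W. Greene, M.~E. Hellman. On secret sharing systems. \emph{IEEE Trans. Inform. Theory} 29, 1983.
\bibitem{LDLL} S.~L. Lauritzen, A.~P. Dawid, B.~N. Larsen, H.-G. Leimer. Independence properties of directed Markov fields. \emph{Networks} 20, 1990.
\bibitem{Leh} J.~Lehec. Representation formula for the entropy and functional inequalities. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 49, 2013.
\bibitem{Mau} U.~M. Maurer. Secret key agreement by public discussion from common information. \emph{IEEE Trans. Inform. Theory} 39, 1993.
\bibitem{Meek} C.~Meek. Strong completeness and faithfulness in Bayesian networks. \emph{UAI}, 1995.
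\bibitem{MK} S.~W. Mogensen, L.~Kook. Exact learning of time series graphs via integer programming. arXiv:2612.26653, 2026.
\bibitem{Run} J.~Runge, P.~Nowack, M.~Kretschmer, S.~Flaxman, D.~Sejdinovic. Detecting and quantifying causal associations in large nonlinear time series datasets. \emph{Science Advances} 5, 2019.
\bibitem{SKLV} V.~Sharan, S.~Kakade, P.~Liang, G.~Valiant. Prediction with a short memory. \emph{STOC}, 2018.
\bibitem{VK} I.~Vlachos, D.~Kugiumtzis. Nonuniform state-space reconstruction and coupling detection. \emph{Phys. Rev. E} 82, 2010. arXiv:1007.0394.
\bibitem{Zha} J.~Zhang. On the completeness of orientation rules for causal discovery in the presence of latent confounders and selection bias. \emph{Artificial Intelligence} 172, 2008.
\bibitem{ZS} J.~Zhang, P.~Spirtes. Strong faithfulness and uniform consistency in causal inference. \emph{UAI}, 2003.
\end{thebibliography}

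\end{document}
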